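# A Short Proof of the Resolvent Theorem for Monotone Vector Fields in Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, López, Martín-Márquez and Wang proved that a set-valued vector field on a finite-dimensional Hadamard manifold is monotone exactly when its resolvent is single-valued and firmly nonexpansive, and that a monotone field with full domain is maximal exactly when its resolvent has full domain. They also showed that the Yosida approximation inherits monotonicity and, for fields with full domain, maximality. A short proof of the whole theorem is given. It uses only Brouwer's fixed point theorem and textbook properties of the exponential map and the distance. An example in $\mathbb H^2\times\mathbb R$ shows that the full domain hypothesis cannot be removed from the characterization of maximality.

**Keywords** Hadamard manifold · Maximal monotone vector field · Resolvent · Firmly nonexpansive mapping · Yosida approximation

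**Mathematics Subject Classifications (2020)** 47H05 · 49J40

## 1 Introduction

A monotone operator $A$ on a Hilbert space is maximal precisely when its resolvent $(I+\lambda A)^{-1}$, $\lambda>0$, is defined everywhere. This theorem of Minty [11] can be derived from the extension lemma of Debrunner and Flor [6], which has a well-known proof by a partition of unity and Brouwer's theorem; see Browder [4] and Phelps [15, Lemma 1.7].

Monotonicity was carried over to Riemannian manifolds by Németh [12]. For Hadamard manifolds, the basic result on resolvents is due to Li, López, Martín-Márquez and Wang [10, Theorem 4], and is restated as Theorem 1 below. Its hardest assertion is that a maximal monotone vector field $A$ with full domain has an everywhere defined resolvent. The proof in [10] quotes two results: the perturbed field $y\mapsto\lambda A(y)-\exp_y^{-1}x$ is again maximal, and a maximal strongly monotone field with full domain has a singularity. Behind these lies the theory of upper semicontinuous set-valued fields developed in [9]. The other assertions use the equivalence of monotonicity and accretivity [18], Németh's theorem on complementary vector fields [13], and a semicontinuity criterion for maximality [9, Theorem 3.7].

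The work closest to ours is that of Chaipunya [5, Theorem 4.10]. He treats maximal monotone fields with full domain on proper CAT(0) spaces with flat tangent cones, and obtains the resolvent directly from a KKM lemma. His argument requires all the half-spaces $\{y:\langle w,\exp_z^{-1}y\rangle>0\}$ to be convex. This fails already in $\mathbb H^2\times\mathbb R$ (Example 1), so his result does not contain that of [10].

The aim of this paper is to give a direct proof of the theorem of [10] that is valid on every finite-dimensional Hadamard manifold. We use the same test functions as [5], and we use the full domain hypothesis in the same way. The difference is that we form no convex hulls. We carry out the partition of unity argument of [4, 15] in the tangent spaces, and obtain a point $z$ at which a convex combination of vectors $\exp_z^{-1}y_i$ vanishes. The monotonicity inequalities at $z$ can then simply be added. No local boundedness, semicontinuity, sum theorem, strong monotonicity, KKM lemma or set-valued fixed point theorem is needed. The rest of the theorem follows from one derivative formula and a classical device of Minty. No earlier result on monotone operators or vector fields is invoked in the proofs.

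Section 2 lists the standard facts we use. Section 3 contains the derivative formula. In Section 4 we prove the theorem, and we close with an example showing that the characterization of maximality needs the full domain hypothesis.

## 2 Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold, that is, a Riemannian manifold which is complete, simply connected and of nonpositive sectional curvature. Its distance is denoted by $d$ and its tangent bundle by $TM$. Geodesics have constant speed, possibly zero. The following facts can be found in textbooks; see [17] and, for (H3), also [2, Proposition II.2.2].

**(H1)** (Cartan–Hadamard) For each $p\in M$, the map $\exp_p:T_pM\to M$ is a diffeomorphism, and $d(p,\exp_pu)=\|u\|$. The map $(p,q)\mapsto\exp_p^{-1}q$ is smooth from $M\times M$ to $TM$.

**(H2)** The function $d^2$ is smooth on $M\times M$, and the gradient of $\frac12d^2(\cdot,q)$ at $p$ is $-\exp_p^{-1}q$.

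**(H3)** For any two geodesics $\gamma_1,\gamma_2$, the function $t\mapsto d(\gamma_1(t),\gamma_2(t))$ is convex.

By (H1), a closed ball of $M$ is homeomorphic to a closed Euclidean ball. Hence it is compact, and Brouwer's theorem [3] takes the following form.

**(B)** Every continuous map of a closed ball of $M$ into itself has a fixed point.

## 3 Firmly Nonexpansive Mappings

**Definition 1** [10] Let $K\subseteq M$. A mapping $T:K\to M$ is *firmly nonexpansive* if, for all $x,y\in K$, the function
$$t\mapsto d\big(\exp_x(t\exp_x^{-1}Tx),\ \exp_y(t\exp_y^{-1}Ty)\big)$$
is nonincreasing on $[0,1]$.

A tangent vector determines its base point, so for $u\in T_pM$ and $v\in T_qM$ we may write
$$[u,v]:=\langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle. \tag{1}$$
The next lemma isolates the computation that underlies both [10, Proposition 5] and the equivalence of monotonicity and accretivity in [18].

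**Lemma 1** *Let $u\in T_pM$, $v\in T_qM$ and $\delta(t):=d(\exp_ptu,\exp_qtv)$. Then*
$$\big(\tfrac12\delta^2\big)'(0)=-[u,v], \tag{2}$$
*and $\delta$ is nondecreasing on $[0,1]$ if and only if $[u,v]\le0$.*

*Proof* Formula (2) follows from (H2) and the chain rule. By (H3), the nonnegative function $\delta$ is convex, hence so is $\frac12\delta^2$. A smooth convex function is nondecreasing on $[0,1]$ if and only if its derivative at $0$ is nonnegative. □

## 4 Resolvents and Yosida Approximations

A *set-valued vector field* $A$ assigns to each $p\in M$ a possibly empty set $A(p)\subseteq T_pM$. We put $\operatorname{gr}A:=\bigcup_{p}A(p)\subseteq TM$. The *domain* $\mathcal D(S)$ of a set-valued map $S$ is the set of points where its value is nonempty. We call $S$ *single-valued* if each value has at most one element, and then regard it as a mapping on $\mathcal D(S)$.

**Definition 2** [9, 12] The field $A$ is *monotone* if $[u,v]\le0$ for all $u,v\in\operatorname{gr}A$. It is *maximal monotone* if, in addition, $\operatorname{gr}A$ contains every $u\in TM$ such that $[u,v]\le0$ for all $v\in\operatorname{gr}A$.

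**Definition 3** [10] For $\lambda>0$, the *resolvent* and the *Yosida approximation* of $A$ of order $\lambda$ are given by
$$J_\lambda(x):=\{z\in M: x\in\exp_z\lambda A(z)\},\qquad A_\lambda(x):=-\tfrac1\lambda\exp_x^{-1}J_\lambda(x).$$

The existence part of the theorem is contained in the following proposition.

**Proposition 1** *Let $A$ be monotone with $\mathcal D(A)=M$, and let $x\in M$. Then there exists $z\in M$ such that*
$$[\exp_z^{-1}x,\,v]\le0,\qquad\forall v\in\operatorname{gr}A.$$

*Proof* Suppose not. Then at each point of $M$ at least one of the continuous functions
$$f_v(z):=[\exp_z^{-1}x,\,v],\qquad v\in\operatorname{gr}A,$$
is positive. Put $y_0:=x$, choose $v_0\in A(x)$, and let $B$ be the closed ball with center $x$ and radius $\|v_0\|$. For $z\notin B$ we have
$$f_{v_0}(z)\ge d^2(z,x)-\|v_0\|\,d(z,x)>0.$$
By compactness, there are $v_i\in A(y_i)$, $1\le i\le n$, such that at each point of $B$ one of $f_{v_1},\dots,f_{v_n}$ is positive. Writing $a^+:=\max\{a,0\}$, we see that the $n+1$ functions
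$$f_{v_0}^+,\qquad (1-d(\cdot,B))^+f_{v_i}^+\quad(1\le i\le n)$$
have an everywhere positive sum. Dividing them by this sum gives continuous functions $\beta_0,\dots,\beta_n\ge0$ with $\sum_i\beta_i=1$. By construction, $f_{v_i}>0$ wherever $\beta_i>0$, and $\beta_0=1$ outside a compact set.

Define $F:M\to M$ by
$$F(z):=\exp_z\Big(\sum_{i=0}^n\beta_i(z)\exp_z^{-1}y_i\Big).$$
This map is continuous and equals $x$ outside a compact set, so its whole image lies in a closed ball. By (B) it has a fixed point $z$. Since $\exp_z$ is injective,
$$\sum_{i=0}^n\beta_i(z)\exp_z^{-1}y_i=0. \tag{3}$$
By (1) and (3), the sum $\sum_i\beta_i(z)[w,v_i]$ has the same value for every $w\in T_zM$. Take first $w=\exp_z^{-1}x$, and then $w=u$ for some $u\in A(z)$, which exists because $\mathcal D(A)=M$. Since $A$ is monotone, we obtain
$$0<\sum_{i=0}^n\beta_i(z)f_{v_i}(z)=\sum_{i=0}^n\beta_i(z)[u,v_i]\le0,$$
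a contradiction. □

*Remark 1* Equation (3) says that $z$ is the Riemannian center of mass [7] of the points $y_i$ with weights $\beta_i(z)$, although no property of centers of mass is used. A related notion of convex combination appears in the study of equilibrium problems in [1]. Brouwer's theorem was applied to continuous single-valued fields on Hadamard manifolds in [14].

**Theorem 1** [10, Theorem 4] *Let $A$ be a set-valued vector field on $M$ and let $\lambda>0$.*

*(i) $A$ is monotone if and only if $J_\lambda$ is single-valued and firmly nonexpansive on its domain.*

*(ii) Assume $\mathcal D(A)=M$. Then $A$ is maximal monotone if and only if $J_\lambda$ is a single-valued firmly nonexpansive mapping with $\mathcal D(J_\lambda)=M$.*

*(iii) If $A$ is monotone, then $A_\lambda$ is monotone. If $A$ is maximal monotone and $\mathcal D(A)=M$, then $A_\lambda$ is maximal monotone and $\mathcal D(A_\lambda)=M$.*

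*Proof* Multiplying a field by a positive constant does not affect its domain, monotonicity or maximality. Replacing $A$ by $\lambda A$, we may therefore assume that $\lambda=1$. With $J:=J_1$, Definition 3 reads
$$p\in J(x)\iff\exp_p^{-1}x\in A(p). \tag{4}$$

(i) Let $p\in J(x)$ and $q\in J(y)$, and put $u:=\exp_p^{-1}x$ and $v:=\exp_q^{-1}y$. By (4), the pairs $(u,v)$ obtained in this way are exactly the pairs of elements of $\operatorname{gr}A$. Reversing both geodesics gives
$$\Phi(t):=d\big(\exp_x(t\exp_x^{-1}p),\exp_y(t\exp_y^{-1}q)\big)=d\big(\exp_p(1-t)u,\exp_q(1-t)v\big).$$
By Lemma 1, $A$ is monotone if and only if all these functions $\Phi$ are nonincreasing on $[0,1]$. If they are, then
$$d(p,q)=\Phi(1)\le\Phi(0)=d(x,y), \tag{5}$$
and the case $x=y$ shows that $J$ is single-valued. This proves (i).

(ii) Let $A$ be maximal monotone and let $x\in M$. For the point $z$ of Proposition 1, maximality gives $\exp_z^{-1}x\in A(z)$, that is, $z\in J(x)$. Thus $\mathcal D(J)=M$, and the other properties of $J$ follow from (i).

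Conversely, assume that $J$ has the stated properties. Then $A$ is monotone by (i). Let $u\in T_pM$ satisfy $[u,v]\le0$ for all $v\in\operatorname{gr}A$. Put $x:=\exp_pu$, $q:=J(x)$ and $v:=\exp_q^{-1}x$, so that $v\in A(q)$. By Lemma 1,
$$d(p,q)\le d(\exp_pu,\exp_qv)=d(x,x)=0.$$
Hence $p=q$ and $u=v\in A(p)$.

(iii) Let $A$ be monotone and let $x,y\in\mathcal D(A_1)=\mathcal D(J)$. The function $\Phi$ in (i) is the function $\delta$ of Lemma 1 for the vectors $-A_1(x)$ and $-A_1(y)$. Since it is nonincreasing, (2) yields
$$[A_1(x),A_1(y)]=\big(\tfrac12\Phi^2\big)'(0)\le0.$$
So $A_1$ is monotone.

Now let $A$ be maximal monotone with $\mathcal D(A)=M$. By (ii), (5) and (H1), the field $A_1$ is defined and continuous on all of $M$. We conclude with Minty's device. Let $u\in T_xM$ satisfy $[u,A_1(y)]\le0$ for all $y\in M$. Put $w:=u-A_1(x)$ and $\gamma(t):=\exp_xtw$. Since $\exp_{\gamma(t)}^{-1}x=-t\gamma'(t)$, for $t>0$ we have
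$$0\ge\tfrac1t\,[u,A_1(\gamma(t))]=\langle u,w\rangle-\langle A_1(\gamma(t)),\gamma'(t)\rangle.$$
As $t\to0$, the right-hand side tends to $\|w\|^2$. Hence $u=A_1(x)$, and $A_1$ is maximal. □

The following example is not needed for the proof. It shows that the hypothesis $\mathcal D(A)=M$ cannot be omitted from (ii). Whether it can was asked in connection with [16, Question 4.2]; see also [5, Section 1]. The example relies on the known fact that the functions $\langle e,\exp_o^{-1}(\cdot)\rangle$ need not be affine in curved spaces [8], and on the midpoint argument of [10, Corollary 3].

*Example 1* Let $M=\mathbb H^2\times\mathbb R$, where $\mathbb H^2$ is the hyperbolic plane of curvature $-1$. Take $o\in\mathbb H^2$ and a unit vector $e\in T_o\mathbb H^2$. Let $c$ be a unit speed geodesic of $\mathbb H^2$ with $c(0)=\exp_oe$, perpendicular there to the segment from $o$ to $c(0)$. The points $c(\pm1)$ lie at the same distance $r>1$ from $o$. In the right triangles with vertices $o$, $c(0)$, $c(\pm1)$, the angle at $o$ has cosine $\tanh 1/\tanh r$. Since $t/\tanh t$ is strictly increasing for $t>0$,
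$$s:=\langle e,\exp_o^{-1}c(\pm1)\rangle=\frac{r\tanh1}{\tanh r}>1.$$

Put $y:=(o,0)$, $v:=(-e,1)\in T_yM$ and $a_\pm:=(c(\pm1),s)$. The midpoint of $a_+$ and $a_-$ is $b:=(c(0),s)$. Writing $0_p$ for the zero vector at $p$, we have
$$[v,0_{a_\pm}]=0,\qquad[0_{a_+},0_{a_-}]=0,\qquad[v,0_b]=s-1>0. \tag{6}$$
Thus $\{v,0_{a_+},0_{a_-}\}$ is the graph of a monotone field. By Zorn's lemma it extends to a maximal monotone field $A$.

We claim that $J_\lambda(b)=\emptyset$ for every $\lambda>0$. Suppose that $z\in J_\lambda(b)$. Since $a_\pm\in J_\lambda(a_\pm)$, Theorem 1(i) gives $d(z,a_\pm)\le d(b,a_\pm)=1$. As $d(a_+,a_-)=2$ and midpoints are unique, $z=b$. Then $0_b\in A(b)$, which by (6) contradicts the monotonicity of $A$.

The same points show that the convex half-space condition of [5] fails in $M$. For $1<t<s$, the half-space $\{p:\langle-v,\exp_y^{-1}p\rangle>0\}$ contains both points $(c(\pm1),t)$ but not their midpoint $(c(0),t)$.
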